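\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf 1}
\newcommand{\cw}{\mathsf c}

\title{Optimal Time Scales for Iterative Algorithms in Multi-Population Regularized Mean-Field Games with a Given Contraction Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we ask how often each population of a regularized mean-field game (MFG) should be updated when an equilibrium is computed. Ayd{\i}n and Ba\c{s}ar showed that unequal time scales cannot relax a contraction condition derived from Lipschitz bounds. We study their effect on speed. We consider the stationary MFGs that share a positive contraction matrix of spectral radius below one, and we charge a population-dependent price for each update. Over this class, with no bound on the number of states, no adaptive or randomized algorithm improves the worst-case error of the best predetermined sequence of plain updates by more than a constant factor. For the diagonal-plus-rank-one matrices of Ayd{\i}n and Ba\c{s}ar, an explicit convex program gives the optimal convergence exponent within a sharp factor of two. For two populations we find the optimum exactly. The best ratio of time scales is unique, and it is a complete devil's staircase as a function of the price ratio. It can be irrational even at equal prices, and then no periodic schedule is optimal. Finally, under their variational contraction condition, we find the long-horizon limit of the best exponent that their finite-horizon matrices guarantee for a schedule.
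\end{abstract}

\section{Introduction}

In this work, we study the division of computational effort among the $N$ populations of a discrete-time regularized MFG. The basic step of a fixed-point method selects one population, solves its Markov decision process (MDP) with all state measures frozen, and updates its state measure. Populations differ in their sensitivity and in the cost of this step, so it is natural to run them on different time scales.

Ayd{\i}n and Ba\c{s}ar \cite{AB} bound these steps by a nonnegative matrix and characterize when its spectral radius is below one. They also prove an invariance principle \cite[Theorem 8 and Corollary 5]{AB}: letting some populations equilibrate infinitely faster than the others leaves this condition unchanged. Time scales therefore do not affect whether the matrix guarantees convergence. We ask the quantitative question that remains.
\begin{quote}
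\emph{Given the contraction matrix, which time scales reach the mean-field equilibrium (MFE) fastest, and can any other algorithm do better?}
\end{quote}

There are two difficulties. First, an algorithm may average, extrapolate, reuse old iterates or choose populations adaptively, and a lower bound has to cover all of these. Second, the updates of different populations do not commute. Even among plain iterations, one must minimize a spectral radius over matrix products of unbounded length, and we will see that the minimum need not be attained.

\subsection{Literature Review}

The closest work is \cite{AB}, from which we take the model and the contraction matrices. Related contraction conditions appear in \cite{AKS,ABS,YAB,ASAK}, and learning on several time scales is studied in \cite{AFL,ZD}. These works analyze given schemes. Bounding asynchronous updates by a nonnegative matrix goes back to \cite{CM,Bau}, and rates for randomized and greedy update rules are proved in \cite{FS,CMa}. We are not aware of an earlier determination of the best rate over all algorithms for a given contraction matrix.

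For a single map, oracle lower bounds are known in Hilbert space \cite{PR} and for weak contractions in $\ell_p$ \cite{DGM}. Our lower bound borrows the idea of hiding a chain of coordinates at random behind a threshold; see \cite{CDHS}. Here the chain becomes a tree of words, and an algorithm discovers the subsequences of its own sequence of calls. Cyclic words maximize the number of distinct subsequences \cite{Cha}, which corresponds to the case $d=0$ of Theorem~\ref{thm:var}(b). The relaxation in Section~\ref{sec:var} resembles the classical bounds of lot scheduling \cite{Bom}, and one step uses the linear grouping of \cite{FL}.

Balanced words are optimal in several other scheduling problems \cite{Haj,BM,DS}. For the \emph{largest} growth of $2\times2$ matrix products, they produce aperiodic optima and devil's staircases \cite{BM,Koz,MS}, and the matrices of \cite{Koz} have the same triangular shape as ours. Our pairs are crossing in the sense of \cite{Las}, where the largest growth is shown to be trivial, and we need the \emph{smallest} growth. The closest result is that of McShane and Rivin \cite{MR}. On a punctured hyperbolic torus, simple geodesics are shortest in their homology classes, and the resulting norm has exponentially small corners in rational directions. That setting requires a parabolic commutator, whereas the matrices of \cite{AB} have an elliptic one (Remark~\ref{rem:ell}). We replace the surface by a trace inequality and the crossing argument of Aubry and Le Daeron \cite{AL}. Our estimates for the corners follow the outline of \cite{MR,MS}.

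\subsection{Contributions}

The first three results concern stationary MFGs with a given positive contraction matrix of spectral radius below one.
\begin{enumerate}
\item In Section~\ref{sec:oracle}, we show that the minimax error with budget $W$ is of exact order $e^{-\lambda W}$, where $\lambda$ is the best exponent of a schedule (Theorem~\ref{thm:oracle}). The lower bound covers all randomized algorithms. It uses a number of states polynomial in the inverse accuracy.
\item In Section~\ref{sec:var}, we give a variational formula for $\lambda$ when the matrix is diagonal plus rank one as in \cite{AB} (Theorem~\ref{thm:var}). It is accurate within a sharp factor of two. At equal prices, it is exact for identical populations, and it is asymptotically exact when it assigns each population a small share of the updates.
\item In Section~\ref{sec:two}, we solve the case of two populations (Theorem~\ref{thm:two}). The optimal ratio of time scales is always finite and positive. Every positive real number is this ratio for some matrix of \cite{AB} at equal prices.
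\item In Section~\ref{sec:fin}, we extend the limit formula of \cite[Proposition 1]{AB} from simultaneous updates to optimal schedules, under the variational contraction condition (Theorem~\ref{thm:fin}). This result compares schedules only.
\end{enumerate}

\section{Preliminaries}

We use the model of \cite{AB}. The state space $X$ and the action space are finite. Population $i\in[N]$ has a cost $c_i(x,a,\tau)$ and a kernel $p_i(\cdot\mid x,a,\tau)$, both Lipschitz in $\tau\in\mathcal P(X)^N$. It also has a discount factor $\beta_i\in(0,1)$ and a regularizer $\rho_i\Omega_i$, where $\rho_i>0$ and $\Omega_i$ is $1$-strongly convex for the $\ell_1$-norm. Let $\pi_i^\tau$ be the optimal policy of its regularized MDP with $\tau$ frozen. Its \emph{update map} is
\[
F_i(\tau)=\sum_{x,a}\tau_i(x)\,\pi_i^\tau(a\mid x)\,p_i(\cdot\mid x,a,\tau).
\]
The state measures of stationary MFEs are the fixed points of $(F_i)_{i\in[N]}$.

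\begin{definition}
For a matrix $A=(a_{ij})$, let $\mathcal G(A)$ be the class of such games, on arbitrary finite spaces, that have \emph{contraction matrix} $A$:
\[
\|F_i(\tau)-F_i(\tilde\tau)\|_1\le\sum_j a_{ij}\|\tau_j-\tilde\tau_j\|_1\qquad\text{for all }i,\tau,\tilde\tau.
\]
\end{definition}

Let $L_i,K_i>0$ be the Lipschitz constants of $c_i,p_i$ in \cite[Assumption 1]{AB}, with $\beta_iK_i<2$. By \cite[Lemma 4]{AB}, the game belongs to $\mathcal G(\mathcal M)$, where
\begin{equation}\label{eq:M}
\mathcal M=\diag(d)+v\one^\top,\qquad v_i=K_i+\frac{\kappa_i}{1-\beta_i},\qquad d_i=\frac{v_i}2,\qquad \kappa_i=\frac{L_iK_i}{\rho_i(1-\beta_iK_i/2)}.
\end{equation}
The number $d_i$ is written $\overline K_i-K_i$ in \cite{AB}. We denote the spectral radius by $\rho(\cdot)$. The following assumption is in force through Section~\ref{sec:two}.

\begin{assumption}\label{ass}
The matrix $A$ has positive entries and $\rho(A)<1$. One evaluation of $F_i$ has price $w_i>0$.
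\end{assumption}

Each game in $\mathcal G(A)$ then has a unique equilibrium measure $\tau^*$. A \emph{schedule} is a finite or infinite word $\sigma=\sigma_1\sigma_2\cdots$ over $[N]$. Its $k$th step replaces $\tau_{\sigma_k}$ by $F_{\sigma_k}(\tau)$. Let $G_i$ be the identity matrix with row $i$ replaced by row $i$ of $A$. For a word of length $n$, put
\[
G_\sigma=G_{\sigma_n}\cdots G_{\sigma_1},\qquad w(\sigma)=\sum_k w_{\sigma_k},\qquad \Theta(\sigma)=-\log\rho(G_\sigma).
\]
After $\sigma$ is run, the error vector $(\|\tau_i-\tau_i^*\|_1)_i$ is at most $G_\sigma$ times its initial value.

\begin{definition}
The \emph{optimal exponent} is
\begin{equation}\label{eq:lambda}
\lambda=\lambda(A)=\sup_{\sigma}\frac{\Theta(\sigma)}{w(\sigma)},
\end{equation}
where $\sigma$ ranges over nonempty finite words. An infinite schedule is \emph{optimal} if $\Theta/w$ tends to $\lambda$ along its prefixes.
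\end{definition}

Let $\eta=\min_{i,j}a_{ij}\in(0,1)$ and $\mathcal K=\{x\in(0,\infty)^N:Ax\le x\}$. Let $h\in\mathcal K$ be the Perron vector of $A$ with $\max_ih_i=1/4$.

\begin{lemma}\label{lem:cone}
\begin{enumerate}
\item[(a)] If $x\in\mathcal K$, then $G_ix\in\mathcal K$, $\eta x\le Ax\le G_ix\le x$, and $x_i\ge\eta x_j$ for all $i,j$. Every $G_\sigma$ has an eigenvector in $\mathcal K$ with eigenvalue $e^{-\Theta(\sigma)}$.
\item[(b)] We have $\eta e^{-\Theta(\sigma)}\one\le G_\sigma\one\le\eta^{-1}e^{-\Theta(\sigma)}\one$. For any words $u^1,\dots,u^m$,
\[
\Big|\Theta(u^1\cdots u^m)-\sum_j\Theta(u^j)\Big|\le m\log(1/\eta).
\]
\item[(c)] We have $0<\lambda<\infty$. For each $W\ge0$, some word of price at most $W$ satisfies $\Theta(\sigma)\ge\lambda(W-w_{\max})-\log(1/\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inequalities follow from $x_i\ge(Ax)_i\ge\eta x_j$. They give $AG_ix\le Ax\le G_ix$, so $\mathcal K$ is invariant. Brouwer's theorem on the compact convex set $\{x\in\mathcal K:\one^\top x=1\}$ yields an eigenvector. Since it is positive, its eigenvalue is the spectral radius.

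(b) Scale this eigenvector so that $\eta\one\le x\le\one$, and apply $G_\sigma$ to $x\le\one\le x/\eta$. For the second claim, apply the first to each factor. The spectral radius of the product lies between its smallest and largest row sums.

(c) We have $G_{12\cdots N}h\le\rho(A)h$ and $\Theta(\sigma)\le|\sigma|\log(1/\eta)$, so $0<\lambda<\infty$. If $W\le w_{\max}$, take the empty word. Otherwise let $\Theta_W$ be the maximum of $\Theta$ over words of price at most $W$. Any word $\sigma$ splits into at most $1+w(\sigma)/(W-w_{\max})$ such words. Applying (b) to high powers of $\sigma$ gives $\Theta(\sigma)/w(\sigma)\le(\Theta_W+\log(1/\eta))/(W-w_{\max})$.
\end{proof}

\begin{remark}\label{rem:gain}
At unit prices, the simultaneous iteration \cite[Algorithm 1]{AB} has exponent $\lambda_0=-N^{-1}\log\rho(A)$. Since $G_{12\cdots N}h\le\rho(A)h$ and $G_\sigma h\ge A^{|\sigma|}h$, we have $\lambda_0\le\lambda\le N\lambda_0$. The factor $N$ is approached within the family \eqref{eq:M}. Indeed, fix $v_1<2/3$ and let $v_2,\dots,v_N\to0$. Then $\rho(A)\to a_{11}$, and $\rho(G_{1^n23\cdots N})\to a_{11}^n$ for every $n$. Hence $\lambda\to-\log a_{11}$ and $\lambda/\lambda_0\to N$.
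\end{remark}

\section{Optimality of Schedules among All Algorithms for Stationary MFGs}\label{sec:oracle}

An \emph{algorithm with budget $W$} knows $A$, the prices and $X$. It makes calls $(i,\tau)$ at arbitrary points $\tau\in\mathcal P(X)^N$, adaptively and possibly at random. For each call it pays $w_i$ and receives $F_i(\tau)$. After paying at most $W$, it outputs $\hat\tau\in\mathcal P(X)^N$. Its \emph{error} is $\max_i\|\hat\tau_i-\tau^*_i\|_1$.

\begin{theorem}\label{thm:oracle}
Under Assumption~\ref{ass}, there are $c,C>0$, depending only on $A$ and $w$, such that the following hold for every $W\ge0$.
\begin{enumerate}
\item[(a)] Some schedule of price at most $W$ has error at most $Ce^{-\lambda W}$ on every game in $\mathcal G(A)$, from every starting point.
\item[(b)] There is a state space with $|X|\le Ce^{CW}$ such that every algorithm with budget $W$ has error at least $ce^{-\lambda W}$, with probability at least $3/4$, on some game in $\mathcal G(A)$ with this state space.
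\end{enumerate}
\end{theorem}

Thus the minimax price of accuracy $\epsilon$ over $\mathcal G(A)$ is $\lambda^{-1}\log(1/\epsilon)+O(1)$.

The proof rests on a combinatorial description of $G_\sigma$. Let $b=(1-\rho(A))h$, so that $h=b+Ah$. Write $e(u)$ for the last letter of a nonempty word $u$, and define weights by
\[
\omega(i)=b_i,\qquad \omega(ui)=a_{i,e(u)}\,\omega(u).
\]
The words of length $k$ ending in $i$ have total weight $(A^{k-1}b)_i=\rho(A)^{k-1}b_i$. Summing over $k$ gives $h_i$. We write $u\preceq\sigma$ if $u$ is a subsequence of $\sigma$, not necessarily contiguous.

\begin{lemma}\label{lem:subseq}
The words that end in $i$ and are not subsequences of $\sigma$ have total weight $(G_\sigma h)_i$.
\end{lemma}

\begin{proof}
Let $z_i(\sigma)$ be the total weight of the distinct words $u\preceq\sigma$ ending in $i$. The subsequences of $\sigma i$ that end in $i$ are the word $i$ and the words $ui$ with $u\preceq\sigma$ nonempty. Hence $z_i(\sigma i)=b_i+(Az(\sigma))_i$, and the other coordinates do not change. It follows that $h-z(\sigma i)=G_i(h-z(\sigma))$. Finally, $z$ vanishes on the empty word.
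\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Part (a) follows from Lemma~\ref{lem:cone}(b) and (c), since all initial errors are at most $2$. We prove (b).

\emph{The update maps.} We will choose integers $D,m$ and a threshold $\zeta>0$ at the end. Let $\mathcal D$ be the set of nonempty words of length at most $D$. Let $X=\{0,1,\dots,m\}$, and let $\phi:\mathcal D\to\{1,\dots,m\}$ be injective. For a single letter put $f_i(\tau)=b_i$. For $ui\in\mathcal D$ with $e(u)=j$, put
\[
f_{ui}(\tau)=a_{ij}\min\big\{(\tau_j(\phi(u))-\zeta)^+,\ \omega(u)\big\}.
\]
Define
\begin{equation}\label{eq:hard}
F_i(\tau)=\frac12\delta_0+\frac1{2m}\sum_{x=1}^m\delta_x+\sum_{u\in\mathcal D:\,e(u)=i}f_u(\tau)\,(\delta_{\phi(u)}-\delta_0).
\end{equation}
Since $0\le f_u\le\omega(u)$ and $h_i\le1/4$, this is a probability vector whose entries are bounded away from zero.

Let $\Delta$ denote the difference between the values at $\tau$ and at $\tilde\tau$. By monotonicity, $(\Delta f_{ui})^\pm\le a_{ij}(\Delta\tau_j(\phi(u)))^\pm$. Also $\sum_x(\Delta\tau_j(x))^\pm=\frac12\|\Delta\tau_j\|_1$. Summing over the words that end in $i$, and using the injectivity of $\phi$, we get
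\[
\|\Delta F_i\|_1=\sum_u|\Delta f_u|+\Big|\sum_u\Delta f_u\Big|=2\max_\pm\sum_u(\Delta f_u)^\pm\le\sum_ja_{ij}\|\Delta\tau_j\|_1.
\]

\emph{The game.} Take $X$ as the action space and the negative entropy as $\Omega_i$. Set
\[
p_i(\cdot\mid x,a,\tau)=\delta_a,\qquad c_i(x,a,\tau)=-\rho_i\log F_i(\tau)(a).
\]
The costs are nonnegative and Lipschitz. The regularized cost of a mixed action is $\rho_i$ times its relative entropy with respect to $F_i(\tau)$. So the optimal policy is $F_i(\tau)$ in every state, the update maps are \eqref{eq:hard}, and the game lies in $\mathcal G(A)$.

Let $\bar a=\max(1,\max_{i,j}a_{ij})$. At equilibrium, $\tau^*_{e(u)}(\phi(u))\ge f_u(\tau^*)$. Induction on $k=|u|$ gives $f_u(\tau^*)\ge\omega(u)-(k-1)\bar a^{k-1}\zeta$. Hence
\begin{equation}\label{eq:mass}
\tau^*_{e(u)}(\phi(u))-\zeta\ge\omega(u)-D\bar a^D\zeta\qquad(u\in\mathcal D).
\end{equation}

\emph{The information gained.} Fix the random seed of the algorithm, and choose $\phi$ uniformly at random. Denote the calls by $(\sigma_k,\tau^k)$, and put $\mathcal D_k=\{u\in\mathcal D:u\preceq\sigma_1\cdots\sigma_k\}$. Consider the \emph{censored run}, in which call $k$ is answered by \eqref{eq:hard} with the last sum restricted to $\mathcal D_k$. We stop this run with a fixed output if it would become undefined or exceed the budget. If it makes $n$ calls, we write $\tau^{n+1}$ for its output.

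The set $\mathcal D_k$ contains the nonempty prefixes of its members. So the first $k$ answers, and hence the next call or the output, are determined by $\sigma_1,\dots,\sigma_k$ and $\phi|_{\mathcal D_k}$. By induction on $k$, given these data, the rest of $\phi$ is a uniform injection into the unused states.

Call $\tau^k$ \emph{lucky} if $\tau^k_{e(u)}(\phi(u))>\zeta$ for some $u\in\mathcal D\setminus\mathcal D_{k-1}$. A probability vector has at most $1/\zeta$ entries above $\zeta$. The probability that some $\tau^k$ with $k\le n+1$ is lucky is therefore at most
\begin{equation}\label{eq:luck}
\Big(\frac W{w_{\min}}+1\Big)\frac{|\mathcal D|}{\zeta\,(m-|\mathcal D|)}.
\end{equation}

Suppose that none is lucky. A term omitted at call $k$ has index $u\sigma_k$ with $u\in\mathcal D\setminus\mathcal D_{k-1}$, so it vanishes. The censored run is then the true run. Moreover, $\hat\tau_1(\phi(u))\le\zeta$ for every $u\in\mathcal D\setminus\mathcal D_n$ ending in $1$. By \eqref{eq:mass} and Lemma~\ref{lem:subseq},
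\[
\|\hat\tau_1-\tau_1^*\|_1\ge(G_\sigma h)_1-\rho(A)^Dh_1-|\mathcal D|\,D\bar a^D\zeta.
\]
Since $h\ge\frac\eta4\one$ and $\Theta(\sigma)\le\lambda W$, Lemma~\ref{lem:cone}(b) gives $(G_\sigma h)_1\ge\frac{\eta^2}4e^{-\lambda W}$.

Choose $D=O(1+W)$, and then $\zeta=e^{-O(1+W)}$, so that each subtracted term is at most $\frac{\eta^2}{16}e^{-\lambda W}$. Choose $m=e^{O(1+W)}$ with $m>|\mathcal D|$ so that \eqref{eq:luck} is at most $1/4$. Averaging over the seed, we find one $\phi$ for which the error is at least $\frac{\eta^2}8e^{-\lambda W}$ with probability at least $3/4$.
\end{proof}

\begin{remark}
In these games $F_i(\tau)$ determines the whole MDP of population $i$ at $\tau$, so the bound also holds if a call returns that MDP. As in the invariance principle of \cite{AB}, the prior information is the contraction matrix. We do not claim the lower bound for the subclass of $\mathcal G(\mathcal M)$ with prescribed constants $K_i,L_i,\rho_i,\beta_i$.
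\end{remark}

\section{A Variational Formula for the Optimal Exponent}\label{sec:var}

\subsection{Statement of the Main Result}

In this section $A=\diag(d)+v\one^\top$ with $d_i\ge0$ and $v_i>0$, which includes \eqref{eq:M}. The Perron equation gives $\rho(A)>\max_id_i$ and $\sum_iv_i/(\rho(A)-d_i)=1$. So $\rho(A)<1$ is equivalent to $\max_id_i<1$ and $\sum_iv_i/(1-d_i)<1$, as in \cite[Theorem 2]{AB}. Define
\[
\ell_i(s)=-\log\Big(1-\frac{v_i(e^s-1)}{1-d_ie^s}\Big),\qquad 0\le s<\log\frac{1+v_i}{d_i+v_i},
\]
and $\ell_i(s)=\infty$ for larger $s$. The inner fraction is a product of nonnegative nondecreasing convex functions, so $\ell_i$ is convex. Put
\begin{equation}\label{eq:prog}
\Phi(s)=\sum_i\frac{\ell_i(s_i)}{s_i},\qquad \Lambda=\min\Big\{\sum_i\frac{w_i}{s_i}:\ s\in(0,\infty)^N,\ \Phi(s)\le1\Big\}.
\end{equation}
This is a convex program in the variables $1/s_i$, which represent update frequencies. As $s\to0$, $\Phi(s)$ tends to $\sum_iv_i/(1-d_i)$, so the contraction condition makes the program feasible. The feasible set is bounded, and the minimum is attained.

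\begin{theorem}\label{thm:var}
Let $A=\diag(d)+v\one^\top$, with $d\ge0$ and $v>0$, satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] We have $\Lambda\le1/\lambda\le2\Lambda$. No constant below $2$ is valid for all prices, even for $N=2$ and $d=v/2$.
\item[(b)] If $(d_i,v_i,w_i)$ does not depend on $i$, then $1/\lambda=\Lambda$, and the word $12\cdots N$ attains \eqref{eq:lambda}.
\item[(c)] If $s$ solves \eqref{eq:prog} and $\nu=w_{\max}/(\Lambda s_{\min})$, then $1/\lambda\le(1+22\nu^{1/3})\Lambda$.
\end{enumerate}
\end{theorem}

At equal prices, $\nu$ is the largest share of updates that the program assigns to one population. We prove the theorem in three steps.

\subsection{Step 1: Lower Bound $\Lambda\le1/\lambda$}

Let $\Theta=\Theta(\sigma)>0$. Apply the matrices of $\sigma$ in turn to an eigenvector of $G_\sigma$ in $\mathcal K$. Consider a step with letter $i$, current vector $x$ and current sum $S=\one^\top x$. It multiplies $x_i$ by $e^{-g}$ for some \emph{gain} $g\ge0$, where $e^{-g}x_i=d_ix_i+v_iS$. The new sum is therefore
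\[
S-(1-e^{-g})x_i=S\Big(1-\frac{v_i(1-e^{-g})}{e^{-g}-d_i}\Big)=Se^{-\ell_i(g)}.
\]
Over the whole word, every coordinate and the sum are multiplied by $e^{-\Theta}$. So letter $i$ occurs $n_i\ge1$ times, and its gains add up to $\Theta$. Writing $g_k$ for the gain at step $k$, Jensen's inequality gives
\[
\Theta=\sum_k\ell_{\sigma_k}(g_k)\ge\sum_in_i\,\ell_i(\Theta/n_i).
\]
Thus $s_i=\Theta/n_i$ is feasible in \eqref{eq:prog}, with objective value $w(\sigma)/\Theta$. This proves $\Lambda\le1/\lambda$.

\subsection{Step 2: Construction of Schedules}

A \emph{timetable} assigns to each population $i$ an arithmetic progression in $\mathbb R$ with spacing $t_i>0$. It defines a schedule by listing the positive points in increasing order, with ties broken arbitrarily. Let $\mathrm{age}_i(\theta)\in(0,t_i]$ be the distance from $\theta$ to the last point of progression $i$ strictly before $\theta$.

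\begin{lemma}\label{lem:time}
Suppose that $\gamma_i>0$ and $\gamma_i(1-d_ie^{t_i})\ge v_i$ for all $i$, and that $\sum_i\gamma_ie^{\mathrm{age}_i(\theta)}\le1$ for all $\theta$. Then $1/\lambda\le\sum_iw_i/t_i$.
\end{lemma}

\begin{proof}
Let $\xi_j=\gamma_je^{-\theta_j}$, where $\theta_j$ is the time of the latest update of $j$. Initially $\theta_j$ is the last nonpositive point of its progression. Just before $i$ is updated at time $\theta$, we have $\one^\top\xi\le e^{-\theta}$. Hence
\[
(G_i\xi)_i\le d_i\gamma_ie^{t_i-\theta}+v_ie^{-\theta}\le\gamma_ie^{-\theta},
\]
so $G_i\xi$ is at most the new value of $\xi$. The word $\sigma$ executed in $(0,\theta]$ therefore satisfies $G_\sigma\xi^0\le e^{t_{\max}-\theta}\xi^0$, where $\xi^0$ is the initial vector. Thus $\Theta(\sigma)\ge\theta-t_{\max}$, while $w(\sigma)=\theta\sum_iw_i/t_i+O(1)$.
\end{proof}

Let $s$ solve \eqref{eq:prog}. Put $\gamma_i=v_i/(1-d_ie^{s_i})$ and $E(y)=(e^y-1)/y=\int_0^1e^{yz}\,dz$. The first hypothesis of Lemma~\ref{lem:time} holds whenever $t_i\le s_i$. Since $-\log(1-y)\ge y$,
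\begin{equation}\label{eq:avg}
\sum_i\gamma_iE(s_i)\le\Phi(s)\le1.
\end{equation}
As $e^{y/2}\le E(y)$, the lemma applies with $t_i=s_i/2$ and arbitrary phases. This gives $1/\lambda\le2\Lambda$.

For (c), we stagger the phases. Fix an integer $k\ge1$, and round each $s_i$ down to the grid $\{s_{\min}(1+1/k)^m:m\ge0\}$. Consider the populations with a common rounded value $y$. Sort them by decreasing $\gamma_i$, and cut the list into batches of size $k$, the last possibly smaller. Let $\Gamma_l$ be the sum of $\gamma_i$ over batch $l$.

Give the first two batches spacing $y/4$. Their contribution to $\sum_i\gamma_i(e^{\mathrm{age}_i}-1)$ is at most
\[
2\Gamma_1(e^{y/4}-1)\le\Gamma_1(e^{y/2}-1)\le\Gamma_1(E(y)-1).
\]
In each batch $l\ge3$, use spacing $ky/(k+1)$ and distinct phases from $\{jy/(k+1):1\le j\le k\}$. At any time, the ages in the batch are bounded by distinct members of this set. The number $j/(k+1)$ is the mean of the $j$th smallest of $k$ independent uniform variables on $[0,1]$. So Jensen's inequality gives $\sum_{j=1}^ke^{jy/(k+1)}\le kE(y)$. Each $\gamma_i$ in the batch is at most $\Gamma_{l-1}/k$, and the batch therefore contributes at most $\Gamma_{l-1}(E(y)-1)$.

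Adding these bounds and using \eqref{eq:avg}, we obtain $\sum_i\gamma_ie^{\mathrm{age}_i}\le1$. Lemma~\ref{lem:time} yields
\[
\frac1\lambda\le\Big(1+\frac1k\Big)^2\Lambda+\sum_{m\ge0}\frac{8k\,w_{\max}}{s_{\min}(1+1/k)^m}\le\Big(1+\frac3k+16k^2\nu\Big)\Lambda.
\]
If $\nu\le1/8$, an integer $k$ between $\frac12\nu^{-1/3}$ and $\nu^{-1/3}$ gives (c). Otherwise (c) follows from $1/\lambda\le2\Lambda$.

\subsection{Step 3: Sharpness of the Two Bounds}

In case (b), convexity and symmetry give a minimizer whose coordinates all equal some $s$, and then $\ell_1(s)=s/N$. Put $x_i=e^{-(i-1)s/N}$, so that $S=\one^\top x=(1-e^{-s})/(1-e^{-s/N})$. The equation $\ell_1(s)=s/N$ reads $d_1+v_1S=e^{-s}$. Hence $G_1x$ is $e^{-s/N}$ times a cyclic shift of $x$. Repeating this $N$ times gives $\Theta(12\cdots N)=s$. Since $\Lambda=Nw_1/s$, this proves (b).

It remains to show that the constant $2$ is best possible. Take $N=2$, $d=v/2$, $w_2=1$ and $\epsilon\in(0,1)$. Since $\log E(y)=y/2+O(y^2)$, there is $g>0$ such that $s_2=(2-\epsilon)g$ satisfies $E(s_2)<e^g$. For small $v_2$, define $v_1$ by $1-v_1/(1-d_1)=v_2e^g$. As $v_2\to0$, we have $\ell_2(s_2)/(v_2s_2)\to E(s_2)$. We can therefore fix $v_2$ so that $\Phi(0+,s_2)<1$. Then $\rho(A)<1$, and $\limsup_{w_1\to0}\Lambda\le1/s_2$.

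On the other hand, every $x\in\mathcal K$ satisfies $x_1\ge v_1S/(1-d_1)$. So $x_2\le v_2e^gS\le e^g(Ax)_2$, and each update of population $2$ has gain at most $g$. Hence $1/\lambda\ge1/g=(2-\epsilon)/s_2$ for every $w_1$. This completes the proof of Theorem~\ref{thm:var}. \qed

\section{Two Populations: Balanced Schedules and a Devil's Staircase}\label{sec:two}

\subsection{Statement of the Main Result}

Let $N=2$. For $\alpha>0$, the \emph{balanced schedule} $\sigma^\alpha$ is the infinite word whose first $n$ letters contain $\lfloor n\alpha/(1+\alpha)\rfloor$ ones, for every $n$. If $\alpha=p/q$ in lowest terms, it repeats the \emph{Christoffel word} $\cw_{p/q}$, which has $p$ ones and $q$ twos. If $\alpha$ is irrational, it is a Sturmian word.

\begin{theorem}\label{thm:two}
Let $N=2$, let $A$ satisfy Assumption~\ref{ass}, and put $t=w_2/w_1$. There is a continuous nondecreasing surjection $\alpha_*:(0,\infty)\to(0,\infty)$, depending on $A$, with the following properties.
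\begin{enumerate}
\item[(a)] The schedule $\sigma^{\alpha_*(t)}$ is optimal. In every optimal schedule, the ratio of ones to twos tends to $\alpha_*(t)$.
\item[(b)] If $\alpha_*(t)=p/q$, the finite words that attain \eqref{eq:lambda} are exactly the cyclic rotations of powers of $\cw_{p/q}$. If $\alpha_*(t)$ is irrational, no eventually periodic schedule is optimal.
\item[(c)] Each positive rational value is taken on an interval of positive length. The set of $t$ for which $\alpha_*(t)$ is irrational is uncountable and has Hausdorff dimension zero.
\item[(d)] Every $\alpha>0$ equals $\alpha_*(1)$ for some matrix \eqref{eq:M} with $\rho(\mathcal M)<1$.
\end{enumerate}
\end{theorem}

We first find the best order for given numbers of updates, and then optimize over these numbers.

\subsection{Step 1: Optimal Order for Given Numbers of Updates}

Direct multiplication gives
\begin{equation}\label{eq:comm}
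G_2G_1-G_1G_2=\begin{pmatrix}0&a_{12}\\-a_{21}&0\end{pmatrix}(I-A),\qquad
\chi:=\frac{\det(G_2G_1-G_1G_2)}{\det G_1\det G_2}=\frac{a_{12}a_{21}}{a_{11}a_{22}}\det(I-A)>0.
\end{equation}
Every product of $G_1$ and $G_2$ has positive trace and positive determinant.

\begin{remark}\label{rem:ell}
The group commutator of $G_1$ and $G_2$ has trace $2-\chi$. The punctured tori of \cite{MR} correspond to $\chi=4$. For the matrices \eqref{eq:M}, we have $\chi<4/9$.
\end{remark}

\begin{lemma}[Exchange inequality]\label{lem:exch}
Let $P=G_2G_1$ and $P'=G_1G_2$. For all products $R,S$ of $G_1$ and $G_2$, possibly empty,
\[
\tr(PRPS)\,\tr(P'RP'S)<\tr(PRP'S)\,\tr(P'RPS).
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proposition}\label{prop:bal}
Let $p,q\ge1$ be coprime and let $m\ge1$. Among the words with $mp$ ones and $mq$ twos, $\Theta$ is maximized exactly by the rotations of $\cw_{p/q}^m$.
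\end{proposition}

\begin{proof}
All these words have the same determinant and positive real eigenvalues. So maximizing $\Theta$ means minimizing the trace. Let $n=m(p+q)$ and $f=p/(p+q)$. A \emph{height function} is a map $y:\mathbb Z\to\mathbb Z$ with increments in $\{0,1\}$ and $y(k+n)=y(k)+mp$. It defines a cyclic word $\sigma$ whose $k$th letter is $1$ exactly when $y(k)>y(k-1)$. Put $\mathcal E(y)=\log\tr G_\sigma$. Height functions are closed under pointwise minimum $\wedge$ and maximum $\vee$.

If the letters at positions $k,k+1$ are $21$, we may \emph{raise} $y$ by one on $k+n\mathbb Z$, which turns them into $12$. Call the result $y^k$. Two different available raises involve disjoint pairs of letters. Lemma~\ref{lem:exch} therefore gives
\begin{equation}\label{eq:square}
\mathcal E(y)+\mathcal E(y^{kl})<\mathcal E(y^k)+\mathcal E(y^l).
\end{equation}

If $y\le y'$, then $y'$ can be reached from $y$ by raises. To see this, choose $k$ minimizing $y(k)-fk$ among the sites where $y(k)<y'(k)$. If letter $k$ were $1$, then $k-1$ would be such a site with a smaller value. If letter $k+1$ were $2$, the same would hold for $k+1$. So a raise at $k$ is available, and we repeat.

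Now let $y,y'$ be incomparable. Join $y\wedge y'$ to $y$ and to $y'$ by chains of raises $(u_i)$ and $(u'_j)$. The two chains use disjoint sets of sites. Thus the functions $u_i\vee u'_j$ form a grid, each square of which has the form \eqref{eq:square}. Summing over the squares gives
\[
\mathcal E(y\wedge y')+\mathcal E(y\vee y')<\mathcal E(y)+\mathcal E(y').
\]
Hence any two minimizers are comparable.

If $y$ is a minimizer, so is $y(\cdot+j)-l$ for all integers $j,l$. For each $j$, the function $k\mapsto y(k+j)-y(k)$ therefore takes one value or two consecutive values. Its mean is $fj$, so it differs from $fj$ by less than one. Translate $y$ so that $y(k)-fk$ attains its maximum at $k=0$ and $y(0)=0$. Then $fk-1<y(k)\le fk$, that is, $y(k)=\lfloor fk\rfloor$.
\end{proof}

\subsection{Step 2: Dependence of the Exponent on the Ratio}

Define $\psi(p/q)=\Theta(\cw_{p/q})/q$. By Proposition~\ref{prop:bal}, the maximum of $\Theta$ over words with $n_1\ge1$ ones and $n_2\ge1$ twos is $n_2\psi(n_1/n_2)$. Concatenating high powers of two words and using Lemma~\ref{lem:cone}(b) shows that this quantity is superadditive in $(n_1,n_2)$. So $\psi$ extends to a continuous concave function on $(0,\infty)$.

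On $\mathcal K$, an update of $i$ multiplies $x_i$ by a factor in $[a_{ii},1]$. For a word containing both letters, these factors cannot all equal one, since that would give $Ax=x$. Therefore
\begin{equation}\label{eq:psib}
0<\psi(\alpha)\le\min\{-\alpha\log a_{11},\,-\log a_{22}\}.
\end{equation}

Fractions $p/q<p'/q'$ are \emph{neighbors} if $p'q-pq'=1$. We allow $0/1$ and $1/0$, with $\cw_{0/1}=2$ and $\cw_{1/0}=1$. We use the following standard facts \cite[Part I]{BLRS}. The mediant of two neighbors has the word
\[
\cw_{(p+p')/(q+q')}=\cw_{p/q}\,\cw_{p'/q'}.
\]
Every pair of neighbors arises from $(0/1,1/0)$ by repeatedly replacing one member with the mediant. Starting from any pair, this process produces every rational between them as a mediant.

\begin{lemma}\label{lem:psi}
The function $\psi$ is strictly concave, and its one-sided derivatives satisfy $\psi'_-(\alpha)>\psi'_+(\alpha)$ at every rational $\alpha>0$. There are $C>0$ and $\vartheta<1$ such that all neighbors $0<p/q<p'/q'<\infty$ satisfy
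\begin{equation}\label{eq:flat}
0<\psi'_+(p/q)-\psi'_-(p'/q')\le C(q+q')\vartheta^{q+q'}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha=p/q\in(0,\infty)$, and let $U$ be the matrix of $\cw_\alpha$. It has positive entries, so
\[
U=\rho(U)\big(\Pi_U+\mu_U(I-\Pi_U)\big),
\]
where $\Pi_U$ is the Perron projection and $\mu_U=\det U/\rho(U)^2>0$. Along the orbit of the eigenvector in $\mathcal K$, each of the two coordinates is multiplied in total by $\rho(U)$. Hence $\mu_U$ is the product, over the steps, of $a_{ii}x_i/(Ax)_i$, where $i$ is the current letter. Each factor is at most $\vartheta=1/(1+\eta^2)$, so $\mu_U\le\vartheta^{p+q}$.

Let $V$ be the matrix of the word of a neighbor $p'/q'$, on either side of $\alpha$. Replacing one member of a pair of matrices by their product multiplies the additive commutator by the other member. Thus \eqref{eq:comm} gives
\begin{equation}\label{eq:chi}
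\det(UV-VU)=\chi\det U\det V.
\end{equation}
The word of $\alpha_n=(np+p')/(nq+q')$ has matrix $U^nV$ or $VU^n$, and $\rho(U^nV)/\rho(U)^n\to\tr(\Pi_UV)$. Also $(nq+q')(\alpha_n-\alpha)=\pm1/q$, with the sign of $p'/q'-\alpha$. Letting $n\to\infty$ in $(nq+q')\psi(\alpha_n)-nq\psi(\alpha)$ gives
\begin{equation}\label{eq:der}
q'\psi(\alpha)\pm\frac{\psi'_\pm(\alpha)}q=-\log\tr(\Pi_UV).
\end{equation}

\emph{Corners.} Write $\alpha$ as the mediant of two neighbors, with matrices $V$ and $UV^{-1}$. In an eigenbasis of $U$, we have $\tr(\Pi_UV)=V_{11}$ and $\tr(\Pi_UUV^{-1})=\rho(U)V_{22}/\det V$. In the same basis, \eqref{eq:chi} reads $(1-\mu_U)^2V_{12}V_{21}=\chi\mu_U\det V$. Adding the two instances of \eqref{eq:der}, we obtain
\[
\psi'_-(\alpha)-\psi'_+(\alpha)=q\log\frac{V_{11}V_{22}}{\det V}=q\log\Big(1+\frac{\chi\mu_U}{(1-\mu_U)^2}\Big)>0.
\]

\emph{Flatness.} Now let $\alpha'=p'/q'\in(0,\infty)$ be any neighbor, with matrix $V$, and put $z=\tr(\Pi_U\Pi_V)$. The additive commutator of the two rank-one projections has determinant $z(1-z)$. So \eqref{eq:chi} becomes
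\[
z(1-z)=\frac{\chi\,\mu_U\mu_V}{(1-\mu_U)^2(1-\mu_V)^2}.
\]
In particular, $0<z<1$. By Lemma~\ref{lem:cone}(b), $z=\lim_n\rho(U^nV^n)/(\rho(U)\rho(V))^n\ge\eta^2$. It follows that $-\log z\le(1-z)/z\le C\vartheta^{q+q'}$.

We have $\tr(\Pi_UV)/\rho(V)=z+\mu_V(1-z)\in[z,1)$. Subtracting $q'\psi(\alpha')=-\log\rho(V)$ from \eqref{eq:der} therefore gives
\[
0<\pm\frac1q\Big(\psi'_\pm(\alpha)-\frac{\psi(\alpha')-\psi(\alpha)}{\alpha'-\alpha}\Big)\le C\vartheta^{q+q'}.
\]
Applying this at both members of a pair proves \eqref{eq:flat}. Every open interval contains a pair of neighbors, so $\psi$ is affine on no interval and is strictly concave.
\end{proof}

\subsection{Step 3: Optimization over the Ratio}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Words that use only one letter have $\Theta=0$. Hence
\begin{equation}\label{eq:max}
\lambda=\sup_{\alpha>0}\frac{\psi(\alpha)}{w_1(\alpha+t)}.
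\end{equation}
By \eqref{eq:psib}, the quotient tends to zero at both ends. By strict concavity, it has a unique maximizer, which we call $\alpha_*(t)$.

Since $\psi$ is positive and strictly concave on $(0,\infty)$, its one-sided derivatives are positive. The tangency condition for \eqref{eq:max} shows that $\alpha_*(t)=\alpha$ exactly when
\[
t_-(\alpha)\le t\le t_+(\alpha),\qquad t_\pm(\alpha):=\frac{\psi(\alpha)}{\psi'_\pm(\alpha)}-\alpha.
\]
Here $t_-(\alpha)>0$, because $\psi(0+)=0$ and $\psi$ is strictly concave. For $\alpha<\alpha'$, the two tangent inequalities give
\begin{equation}\label{eq:gap}
0<t_-(\alpha')-t_+(\alpha)\le\psi(\alpha')\Big(\frac1{\psi'_-(\alpha')}-\frac1{\psi'_+(\alpha)}\Big).
\end{equation}
Thus $\alpha_*$ is nondecreasing and onto, and therefore continuous.

(a) For a word with ratio $\alpha$, the value of $\Theta/w$ is at most the quotient in \eqref{eq:max}. So the ratios along an optimal schedule converge to $\alpha_*=\alpha_*(t)$. If $\alpha_*$ is rational, $\sigma^{\alpha_*}$ is optimal by Lemma~\ref{lem:cone}(b).

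If $\alpha_*$ is irrational, take neighbors $\alpha'<\alpha_*<\alpha''$. Each prefix of $\sigma^{\alpha_*}$ is a prefix of $\cw_\alpha$ for all rational $\alpha$ close enough to $\alpha_*$. These words are concatenations of copies of $\cw_{\alpha'}$ and $\cw_{\alpha''}$. By Lemma~\ref{lem:cone}(b), the lower limit of $\Theta/w$ along $\sigma^{\alpha_*}$ is at least
\[
\min_{u\in\{\cw_{\alpha'},\cw_{\alpha''}\}}\frac{\Theta(u)-\log(1/\eta)}{w(u)}.
\]
As $\alpha',\alpha''\to\alpha_*$, both lengths tend to infinity, and this bound tends to $\lambda$.

(b) The rational case follows from Proposition~\ref{prop:bal} and the uniqueness of the maximizer. The irrational case follows from (a).

(c) At a rational $\alpha$, Lemma~\ref{lem:psi} gives $t_-(\alpha)<t_+(\alpha)$. Uncountability follows from surjectivity. Fix an integer $M\ge2$, and for $n\ge M$ list the fractions in $[1/M,M]$ with denominator at most $n$. There are $O(n^2)$ of them, and consecutive ones are neighbors with $n<q+q'\le2n$. The derivatives of $\psi$ are bounded away from zero on $[1/M,M]$. By \eqref{eq:flat} and \eqref{eq:gap}, the set $\alpha_*^{-1}([1/M,M]\setminus\mathbb Q)$ is covered by $O(n^2)$ intervals of length $O(n\vartheta^n)$. It therefore has Hausdorff dimension zero, and so does the union over $M$.

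(d) Take unit prices. The vectors $v\in(0,2)^2$ with $\sum_iv_i/(1-v_i/2)<1$ form a convex set. Each arises in \eqref{eq:M}, by choosing $K_i<v_i$ and then $L_i$. At each rational point, $\psi$ depends continuously on $v$. By concavity, this dependence is continuous for locally uniform convergence. The bound \eqref{eq:psib} and the uniqueness of the maximizer now show that $\alpha_*(1)$ is continuous in $v$.

Fix $v_1<2/3$ and let $v_2\to0$. By \eqref{eq:psib} and Remark~\ref{rem:gain},
\[
\frac{\alpha_*(1)}{1+\alpha_*(1)}\ge\frac{\lambda}{-\log a_{11}}\longrightarrow1.
\]
So $\alpha_*(1)$ takes arbitrarily large values and, by symmetry, arbitrarily small ones. The intermediate value theorem completes the proof.
\end{proof}

\section{Optimal Schedules for Finite-Horizon MFGs}\label{sec:fin}

In the finite-horizon iteration \cite[Algorithm 2]{AB}, an update of population $i$ replaces its whole flow of state measures. By \cite[Lemma 5]{AB}, the errors are controlled by a matrix $\mathcal S_T$ indexed by $[N]\times\{1,\dots,T-1\}$. Its entry in row $(i,t)$ and column $(j,t+m)$ is
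\[
A_{ij}(m)=\begin{cases}0,&m<-1,\\ d_i\mathbf 1_{\{i=j\}}+K_i+\kappa_i,&m=-1,\\ \kappa_i\beta_i^{m+1},&m\ge0,\end{cases}
\]
with the positive constants of \eqref{eq:M}. For $0<r<\beta_{\max}^{-1}$, let $B(r)=\sum_mA(m)r^m$. The variational contraction condition of \cite{AB} is equivalent to the nonemptiness of
\[
\mathcal R=\{r\in(0,\beta_{\max}^{-1}):\rho(B(r))<1\},
\]
and \cite[Proposition 1]{AB} states that $\rho(\mathcal S_T)\to\inf_r\rho(B(r))$.

Let $G_{i,T}$ be the identity matrix with the rows of population $i$ replaced by those of $\mathcal S_T$. Define $G_{\sigma,T}$, $\Theta_T$ and $\lambda_T$ as before, with prices that do not depend on $T$. Write $G_\sigma(r)$ for the products built from $B(r)$.

\begin{theorem}\label{thm:fin}
If $\mathcal R\ne\emptyset$, then $\lambda_T\ge\sup_{r\in\mathcal R}\lambda(B(r))$ for every $T\ge2$, and
\[
\lim_{T\to\infty}\lambda_T=\sup_{r\in\mathcal R}\lambda(B(r)).
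\]
\end{theorem}

The period of a good schedule may grow with $T$, so it is not enough to take the limit for each fixed word. We instead extract a value of $r$ from a short window of the schedule.

\begin{proof}
For the inequality, we use the geometric test vectors of \cite{AB}. Let $r\in\mathcal R$, and for $y>0$ write $\hat y_j(t)=y_jr^t$. Then $\mathcal S_T\hat y\le\widehat{B(r)y}$, and hence $G_{\sigma,T}\hat y\le\widehat{G_\sigma(r)y}$. Taking positive eigenvectors for $y$ gives $\rho(\mathcal S_T)<1$ and $\lambda_T\ge\lambda(B(r))$.

For the limit, let $\eta\in(0,1)$ now be the smallest entry of $A(-1)$, $A(0)$ and $A(1)$. The matrix $\mathcal S_T$ is irreducible. The proof of Lemma~\ref{lem:cone}(a) shows that $\mathcal K_T=\{x>0:\mathcal S_Tx\le x\}$ is invariant and contains an eigenvector of each $G_{\sigma,T}$. It also gives, for $x\in\mathcal K_T$,
\begin{equation}\label{eq:harnack}
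\eta x\le G_{i,T}\,x\le x,\qquad x_i(t)\ge\eta\,x_j(t')\quad\text{whenever }|t-t'|\le1.
\end{equation}

Fix $0<\lambda'<\limsup_T\lambda_T$ and an integer $L\ge1$. For infinitely many $T$, some word $\sigma$ has $\Theta_T(\sigma)>\lambda'w(\sigma)$. Repeat $\sigma$ periodically, and let $x^0,x^1,\dots$ be the orbit of its eigenvector in $\mathcal K_T$. Let $\bar x_j^n$ be the geometric mean of $x_j^n(t)$ over $t\in I=\{2,\dots,\lfloor T/2\rfloor\}$. The numbers
\[
\log(\bar x_1^n/\bar x_1^{n+L})-\lambda'w(\sigma_{n+1}\cdots\sigma_{n+L})
\]
add up over one period to $L(\Theta_T(\sigma)-\lambda'w(\sigma))>0$. After rotating $\sigma$, we may therefore assume that $u=\sigma_1\cdots\sigma_L$ satisfies
\begin{equation}\label{eq:window}
\bar x_1^L\le e^{-\lambda'w(u)}\,\bar x_1^0.
\end{equation}

Put $r_T=\big(x_1^0(\lfloor T/2\rfloor)/x_1^0(1)\big)^{1/|I|}$, which lies in $[\eta,1/\eta]$. Fix $m\ge-1$ and $n\le L$. For large $T$, the product $\prod_{t\in I}x_j^n(t+m)/x_j^n(t)$ telescopes, leaving $|m|$ terms near each end of $I$. By \eqref{eq:harnack}, it equals $r_T^{m|I|}$ up to a factor bounded above and below independently of $T$. So the geometric mean of $x_j^n(\cdot+m)$ over $I$ is $(1+o(1))r_T^m\bar x_j^n$. Geometric means are superadditive, by H\"older's inequality. Hence, for each fixed $M$,
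\begin{equation}\label{eq:holder}
\Big(\prod_{t\in I}(\mathcal S_Tx^n)_i(t)\Big)^{1/|I|}\ge(1+o(1))\sum_j\sum_{m=-1}^MA_{ij}(m)\,r_T^m\,\bar x_j^n.
\end{equation}

Pass to a subsequence along which $u$ is constant, $r_T\to r$, and $\bar x^n/\bar x_1^0\to y^n$ for $0\le n\le L$. By \eqref{eq:harnack}, this is possible and each $y^n$ is positive. Let $T\to\infty$ and then $M\to\infty$ in \eqref{eq:holder}. We obtain
\[
B(r)y^0\le y^0,\qquad G_{u_n}(r)\,y^{n-1}\le y^n\quad(1\le n\le L).
\]
The first inequality includes the convergence of the series $B(r)$. So $r<\beta_{\max}^{-1}$ and $\rho(B(r))\le1$. By \eqref{eq:harnack} and \eqref{eq:window}, $y^L\le\eta^{-2}e^{-\lambda'w(u)}y^0$. Therefore
\[
\rho(G_u(r))\le\eta^{-2}e^{-\lambda'w(u)}.
\]
For large $L$, the right side is below one. This excludes $\rho(B(r))=1$, since the Perron vector of $B(r)$ would then be fixed by $G_u(r)$. Thus $r\in\mathcal R$, and
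\[
\lambda(B(r))\ge\lambda'-\frac{2\log(1/\eta)}{L\,w_{\min}}.
\]
Letting $L\to\infty$ and then $\lambda'\uparrow\limsup_T\lambda_T$ completes the proof.
\end{proof}

\begin{corollary}
Suppose that $\mathcal R\ne\emptyset$, and let $\Lambda(r)$ be the value of \eqref{eq:prog} for $B(r)$. Then
\[
\inf_{r\in\mathcal R}\Lambda(r)\le\lim_{T\to\infty}\frac1{\lambda_T}\le2\inf_{r\in\mathcal R}\Lambda(r).
\]
The left inequality is an equality for identical populations at equal prices.
\end{corollary}

\begin{proof}
We have $B(r)=\diag(d/r)+v(r)\one^\top$, where $v_i(r)=(K_i+\kappa_i)/r+\kappa_i\beta_i/(1-\beta_ir)$. Apply Theorems~\ref{thm:var} and~\ref{thm:fin}.
\end{proof}

\section{Conclusion}

Time scales leave the contraction condition of \cite{AB} unchanged, but at unit prices they can improve the convergence exponent by a factor approaching $N$. For stationary MFGs known only through a positive contraction matrix, and with unrestricted state spaces, choosing the best schedule is minimax optimal. We have found the best schedule for two populations. For any number of populations and the matrices of \cite{AB}, we have found the best exponent within a factor of two.

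Three questions remain open. We do not know the exact optimal schedules for three or more heterogeneous populations. We have not extended the lower bound for arbitrary algorithms to finite horizons. Finally, knowledge of the individual constants $K_i,L_i,\rho_i,\beta_i$, or a bound on the number of states, may permit a better exponent than the contraction matrix alone.

\appendix
\section{Proof of Lemma~\ref{lem:exch}}\label{app}

The claim is invariant under simultaneous conjugation of $G_1$ and $G_2$. Conjugating $A$ by a positive diagonal matrix conjugates both of them, so we may assume $a_{12}=a_{21}$. Then $Q=I-A$ is positive definite, and $G_i=I-e_ie_i^\top Q$, where $e_i$ is the $i$th basis vector. The matrices $Q^{1/2}G_iQ^{-1/2}$ are symmetric, and we work with them from now on. The transpose of a product is then the reversed product. In particular,
\[
P=H+\varepsilon J,\qquad P'=H-\varepsilon J,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
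\]
where $H$ is symmetric and $\varepsilon\ne0$ by \eqref{eq:comm}.

Let $\langle Y,Y'\rangle=\tr(YRY'S)$. By bilinearity,
\[
\langle P,P\rangle\langle P',P'\rangle-\langle P,P'\rangle\langle P',P\rangle=4\varepsilon^2\big(\langle H,H\rangle\langle J,J\rangle-\langle H,J\rangle\langle J,H\rangle\big).
\]
We claim that, for every symmetric $H$ and all real $2\times2$ matrices $R,S$,
\begin{equation}\label{eq:id}
\langle H,H\rangle\langle J,J\rangle-\langle H,J\rangle\langle J,H\rangle=-\det R\,\tr(HSHS^\top)-\det S\,\tr(HRHR^\top).
\end{equation}
This implies the lemma. Indeed, $H=(P+P')/2$, so each trace on the right is an average of traces of products of $G_1$ and $G_2$. These traces are positive, and so are both determinants.

To prove \eqref{eq:id}, first let $H=I$. Identify $\mathbb R^2$ with $\mathbb C$, so that $J$ is multiplication by $\mathrm i$. Write $Rz=rz+r'\bar z$ and $Sz=sz+s'\bar z$. For multiplications by complex numbers $y$ and $y'$, we have
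\[
\langle y,y'\rangle=2\operatorname{Re}\big(yy'\,rs+y\overline{y'}\,r'\overline{s'}\big).
\]
So the left side of \eqref{eq:id} equals $4(|r's'|^2-|rs|^2)$. The right side has the same value, because $\det R=|r|^2-|r'|^2$ and $\tr(RR^\top)=2(|r|^2+|r'|^2)$, and likewise for $S$.

Next let $H$ be positive definite with determinant one, and put $Z=H^{1/2}$. Then $ZJZ=J$. Replacing $R,S$ by $ZRZ,ZSZ$ reduces \eqref{eq:id} to the case $H=I$. Both sides of \eqref{eq:id} are homogeneous quadratic polynomials in $H$. They therefore agree for all positive definite $H$, and hence for all symmetric $H$. \qed

\end{document}
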